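# Do Fourier coefficients determine the minimax rate over a shift-invariant convex class?

Claude

*Autonomous unpublished manuscript*

The Fourier basis is commonly regarded as the wrong one for classes that contain jumps and spikes. We show that it nevertheless determines the minimax mean integrated squared error in white noise over every closed, bounded, convex and shift-invariant class of periodic functions, provided that this error decays regularly and polynomially faster than $n^{-1/2}$. The error has order $D_n/n$, where $D_n$ is the number of Fourier coefficients that can be varied independently by $n^{-1/2}$ within the class. It is attained by a nonlinear blockwise Fourier estimate that depends on the class. As a consequence, for any such class, a rate $n^{-2s/(2s+1)}$ with $s>1/2$ forces the minimax rate $n^{-s/(2s+1)}$ in every $L_q$ norm with $1\le q<2s+1$. The formula fails at $s=1/2$, and the consequence fails at $q=2s+1$.

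*Keywords:* blockwise estimation; convex class; filtering; hardest cube; spatial inhomogeneity

## 1. Fourier series and spatially inhomogeneous classes

Suppose that a periodic signal, possibly with jumps, is observed in white noise of intensity $n^{-1/2}$. Over a ball of functions of bounded variation, the minimax mean integrated squared error (MISE) has order $n^{-2/3}$. This is the cost of estimating $n^{1/3}$ parameters. Yet a single jump has about $n^{1/2}$ Fourier coefficients above the noise level, and linear estimates attain only the rate $n^{-1/2}$.

Facts of this kind go back to Nemirovskii *et al.* (1985). They led Donoho and Johnstone (1995) to reject the adaptive procedures developed for Fourier series. Efromovich (2000) replied that the procedures should be judged separately from the basis: the block shrinkage of Efromovich and Pinsker (1984) becomes spatially adaptive when it is applied to wavelets. He deliberately left the comparison of bases aside.

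But is the Fourier basis really blind to the number $n^{1/3}$? And what can be said about a class that has no description in terms of wavelet coefficients?

Two general principles are available. The first expresses the minimax MISE through metric entropy (Birgé 1983; Yang and Barron 1999), and Neykov (2023) established it for all bounded convex sets in the Gaussian sequence model. It points to no basis, and $L_2$ entropy alone does not control stronger losses. The second is the hardest rectangle principle of Donoho *et al.* (1990). It is stated in a basis, but it requires quadratic convexity and invariance under all sign changes of the coefficients. In the Fourier basis, the sign condition already excludes bounded variation and Lipschitz balls.

We prove a hardest cube principle in which convexity and invariance under shifts are the only structural assumptions. It holds when the risk decays regularly and polynomially faster than $n^{-1/2}$. In the example above, it says that only about $n^{1/3}$ Fourier coefficients can be varied *independently* at the noise level. The proof splits the frequencies into blocks that act as the resolution levels of the class. Under the same assumptions, these blocks show that the MISE rate determines the $L_q$ rates for a range of $q$. This is classical for Sobolev and Besov balls (Nemirovskii 1985; Donoho *et al.* 1995), where the proofs rely on the particular form of the class.

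The closest mathematical work lies in convex geometry and approximation theory. Milman and Pisier (1987) compared entropy with the volumes of arbitrary orthogonal projections. Kashin and Temlyakov (1994) bounded the entropy of particular classes from below by volumes of sets of Fourier coefficients. Rudelson and Vershynin (2006) related coordinate cubes to entropy with respect to probability measures on the coordinates. MISE corresponds to the counting measure, for which coordinate cubes do not control the risk of a general convex set (Section 6). The new point is that they do so under shift invariance, with no logarithmic loss in the stated range of rates.

## 2. Minimax paradigm for invariant convex classes

We observe $\mathrm dY(t)=f(t)\,\mathrm dt+n^{-1/2}\mathrm dw(t)$ on the torus $[0,1)^d$, where $n>0$ need not be an integer. Let $\{\varphi_j,\ j\in\mathbb Z^d\}$ be the real Fourier basis: $\varphi_0=1$, and each pair $\{j,-j\}$ indexes $\sqrt2\cos(2\pi j\cdot t)$ and $\sqrt2\sin(2\pi j\cdot t)$. The data are then $Y_j=\theta_j+n^{-1/2}\xi_j$, where $\theta_j$ are the coefficients of $f$ and $\xi_j$ are independent standard normal. A set $T\subset\mathbb Z^d$ is *symmetric* if $T=-T$. We write $P_T$ for the projection onto the span of $\{\varphi_j,\ j\in T\}$.

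Set
$$R_{n,q}(\mathcal H)=\inf_{\hat f}\sup_{f\in\mathcal H}\big(\mathrm E\|\hat f-f\|_q^q\big)^{2/q},\qquad R_n=R_{n,2}.$$
Thus $R_n$ is the minimax MISE, and it is non-increasing in $n$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts, if any. In particular, they do not depend on $\mathcal H$, $n$ or $d$. Constants implied by $O$ and $\asymp$ may depend on the class.

An *invariant convex class* is a non-empty, closed, bounded, convex set $\mathcal H\subset L_2$ that contains all shifts of each of its members. It need not be centrally symmetric.

Let $\kappa_k$ be the supremum of all $a\ge0$ such that, for some set $\sigma$ of $k$ frequencies,
$$\{(\theta_j)_{j\in\sigma}: f\in\mathcal H\}\quad\text{contains a translate of }[-a,a]^\sigma .$$
Nothing is required of the coefficients outside $\sigma$. The sequence $\kappa_k$ is non-increasing. Put
$$D_n=\#\{k\ge1:\kappa_k\ge n^{-1/2}\}.$$

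We follow the three steps described in Efromovich (2000).

1. A lower bound. It comes from the cubes just defined.
2. A matching pseudo-estimate, that is, an estimate allowed to depend on $\mathcal H$. It is built in Section 3 and extended to other losses in Section 4.
3. A data-driven estimate. Section 5 shows that here this step has a polynomial price.

The first two steps give the main result.

**Theorem 1.** *For every invariant convex class, every $n>0$ and every $0<p<1$,*
$$c\,\sup_{k\ge1}k\,(\kappa_k^2\wedge n^{-1})\ \le\ R_n\ \le\ \frac{C_p}{n}\sum_{k\ge1}\big(1\wedge\sqrt n\,\kappa_k\big)^p. \tag{1}$$

Call a function $r_n$ *$\alpha$-regular* if, for some constant $B$ and all sufficiently large $n$,
$$0<r_{nx}\le Bx^{-\alpha}r_n\qquad\text{for all }x\ge1 .$$
For instance, $n^{-\beta}$ is $\beta$-regular, and $n^{-\beta}(\log n)^b$ is $\alpha$-regular for every $\alpha<\beta$.

**Corollary 1.** *Let $\mathcal H$ be an invariant convex class. If either $R_n$ or $D_n/n$ is $\alpha$-regular for some $1/2<\alpha<1$, then*
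$$R_n\asymp D_n/n\qquad(n\to\infty). \tag{2}$$
*In particular, for $s>1/2$ we have $R_n\asymp n^{-2s/(2s+1)}$ if and only if $\kappa_k\asymp k^{-s-1/2}$.*

*Proof.* Choose $a\in(1-\alpha,1/2)$. Since $(1\wedge y)^{2a}=a\int_1^\infty I(y\ge x^{-1/2})x^{-a-1}\,\mathrm dx$, Theorem 1 with $p=2a$ gives
$$cD_n\le nR_n\le C_a\int_1^\infty D_{nx}\,x^{-a-1}\,\mathrm dx. \tag{3}$$
If $D_n/n$ is $\alpha$-regular, the integral is $O(D_n)$.

If $R_n$ is $\alpha$-regular, the left inequality yields $D_{nx}\le CBx^{1-\alpha}nR_n$. For a large fixed $M$, the range $x>M$ therefore contributes at most $nR_n/2$ to the right-hand side of (3). Hence $R_{nM}\le R_n=O(D_{nM}/n)$, which proves (2). ∎

*Proof of the lower bound in* (1). Assouad's lemma does not apply directly, because the coefficients outside $\sigma$ may reveal the vertex of the cube. Convexity removes this difficulty, by a counting device similar to Ruzsa's covering lemma.

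Fix $k$ and $0<a<\kappa_k\wedge n^{-1/2}$, and put $\rho=a\sqrt k$ and $\eta=e^{-3}/7$. Choose a set $\sigma$ of $k$ frequencies and $2^k$ members of $\mathcal H$ that $P_\sigma$ maps to the vertices of a cube of side $2a$. Their convex hull $K\subset\mathcal H$ is compact, and $P_\sigma K$ is this cube, of diameter $2\rho$.

Let $G$ be a maximal subset of $K$ with pairwise distances greater than $\rho$. Let $S\subset K$ be maximal subject to the projections of its points being more than $3\eta\rho$ apart. Comparison of volumes in the cube gives
$$|S|\ge\big(2/(3\eta\sqrt{2\pi e})\big)^k\ge e^{3k}.$$

Consider the $|S||G|$ functions
$$(f+\eta g)/(1+\eta),\qquad f\in S,\ g\in G.$$
They lie in $K$ and are pairwise more than $\eta\rho/2$ apart. For equal $f$ this follows from the choice of $G$. For different $f$ it follows on applying $P_\sigma$, since $3\eta\rho-2\eta\rho=\eta\rho$.

The $|G|$ balls of radius $\rho$ centred at $G$ cover $K$, so one of them contains at least $e^{3k}$ of these functions. The Kullback–Leibler divergence of each from the centre is at most $n\rho^2/2\le k/2$. By Fano's inequality, every test between them has average error probability at least $1-(k/2+\log2)/(3k)\ge1/2$. Thus $R_n\ge(\eta\rho/4)^2/2=cka^2$. ∎

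## 3. Blockwise Fourier pseudo-estimate

For a subset $L$ of a finite-dimensional Euclidean space, $R_n(L)$ denotes the minimax quadratic risk for estimating $\theta\in L$ from $\theta+n^{-1/2}\xi$, with $\xi$ standard normal. Put $k_i=\lceil2^{i-3}\rceil$.

**Theorem 2.** *Let $\mathcal H$ be an invariant convex class with $k\kappa_k\to0$. There are disjoint symmetric sets $T_0,T_1,\ldots$, possibly empty, with $|T_i|\le2^i$ and the following properties. All members of $\mathcal H$ have the same coefficients outside $\bigcup_iT_i$. For all $i\ge0$, $n>0$ and $0<p<1$,*
$$\operatorname{diam}(P_{T_i}\mathcal H)\le C2^i\kappa_{k_i},\qquad R_n(P_{T_i}\mathcal H)\le C_p\frac{2^i}{n}\big(1\wedge\sqrt n\,\kappa_{k_i}\big)^p. \tag{4}$$

The proof uses three results from convex geometry.

**(A)** *Regular ellipsoids* (Pisier 1989, Chapter 7; see also Giannopoulos and Milman 2014, formula (14)). Let $b>1/2$ and let $L=-L$ be a convex body in $\mathbb R^N$. There is a centred ellipsoid $\mathcal E$ such that, for $k=1,\ldots,N$, the body $L$ is covered by $2^k$ translates of $C_b(N/k)^b\mathcal E$, and $\mathcal E$ is covered by $2^k$ translates of $C_b(N/k)^bL$.

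**(B)** *The slicing theorem* (Klartag and Lehec 2024, building on Guan 2024). A log-concave density on $\mathbb R^m$ with identity covariance is bounded by $C_0^m$, where $C_0\ge1$ is an absolute constant.

**(C)** *The difference body inequality* (Rogers and Shephard 1957). A compact convex set $L\subset\mathbb R^m$ satisfies $\operatorname{vol}(L-L)\le4^m\operatorname{vol}(L)$.

For a compact convex subset $L$ of a Euclidean space, define
$$V(L)=\sup_F\ m\,\{\operatorname{vol}_m(P_FL)\}^{1/m}.$$
Here $F$ runs over the non-zero subspaces, $m=\dim F$, and $P_F$ is the orthogonal projection. Taking $m=1$ shows that $\operatorname{diam}L\le V(L)$. Also $V(P_EL)\le V(L)$ when $P_EL$ is regarded as a subset of a subspace $E$.

The first lemma adapts the dimension-halving argument of Milman and Pisier (1987) to minimax risks.

**Lemma 1.** *For a compact convex set $L\subset\mathbb R^N$ and $0<p<1$,*
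$$R_n(L)\le C_p\,n^{-1}N^{1-p}\big(\sqrt n\,V(L)\big)^p .$$

*Proof.* The set $L-L$ contains a translate of $L$, and $V(L-L)\le4V(L)$ by (C). After passing to its linear span, we may assume that $L=-L$ has non-empty interior. Write $V=V(L)$, define $b>1/2$ by $p=2/(2b+1)$, and take $\mathcal E$ from (A).

Let $m=\lfloor N/2\rfloor+1$ and let $\rho$ be the $m$th longest semi-axis of $\mathcal E$. Let $F$ and $E$ be spanned by the $m$ and the $m-1$ longest axes, respectively. The set $P_F\mathcal E$ contains a ball of radius $\rho$, and hence a cube of side $2\rho/\sqrt m$. By (A) with $k=N$,
$$(2\rho/\sqrt m)^m\le2^N(C_bV/m)^m,\qquad\text{so that}\qquad\rho\le C_pV/\sqrt N .$$
Since $P_{E^\perp}\mathcal E$ lies in a ball of radius $\rho$, the set $A=P_{E^\perp}L$ is covered, for $k=1,\ldots,N$, by $2^k$ balls of radius
$$e_k=C_pVN^{-1/2}(N/k)^b .$$

Let $\hat g$ be the centre nearest to the data, and let $g$ be a centre within $e_k$ of the true point. The least squares inequality gives
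$$|\hat g-g|\le2e_k+2n^{-1/2}\max_u|\langle\xi,u\rangle|,$$
where the maximum is over at most $2^k$ fixed unit vectors. Therefore
$$R_n(A)\le C(e_k^2+k/n). \tag{5}$$
This extends to all real $k>0$. For $1\le k\le N$, round $k$ up. For $k>N$, use the raw data. For $k<1$, use the zero estimate, because a symmetric convex set covered by two balls of radius $e_1$ has radius at most $2e_1$.

The choice $k=N^{1-p}(\sqrt nV)^p$ gives $e_k^2=C_pk/n$. Estimating the components in $E^\perp$ and $E$ separately, we obtain
$$R_n(L)\le C_pn^{-1}N^{1-p}(\sqrt nV)^p+R_n(P_EL).$$
The body $P_EL$ is symmetric, has dimension at most $N/2$, and satisfies $V(P_EL)\le V$. Iteration produces a geometric series with ratio $2^{p-1}<1$. ∎

The second lemma produces cubes. Its counting step is the lattice version of the Sauer–Shelah lemma found in Rudelson and Vershynin (2006).

**Lemma 2.** *Let $X$ be a log-concave random vector with values in a convex set $L\subset\mathbb R^m$. Suppose that its coordinates are uncorrelated and have variances at least $v^2>0$. Then the projection of $L$ onto some set $\sigma$ of more than $m/2$ coordinates contains a translate of $[-cv,cv]^\sigma$.*

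*Proof.* By translating and rescaling the coordinates, we may assume that $X$ has mean zero and identity covariance, and that $v=1$. The set $L'=L\cap\{\sum|x_j|\le2m\}$ has probability at least $1/2$. By (B), its volume is at least $(2C_0)^{-m}$. Hence, for $0<\delta\le1$, some translate of the lattice $\delta\mathbb Z^m$ meets $L'$ in a finite set $A$ with $|A|\ge(2C_0\delta)^{-m}$.

Let $\sigma$ be a set of coordinates, possibly empty, and let $h$ be a point of the projection of this lattice onto $\sigma$. Say that $A$ *shatters* $(\sigma,h)$ if, for every $\tau\subset\sigma$, some $x\in A$ satisfies
$$x_j\le h_j\quad(j\in\tau),\qquad x_j\ge h_j+\delta\quad(j\in\sigma\setminus\tau).$$

Every finite subset $A$ of the lattice shatters at least $|A|$ pairs. This is clear in dimension zero. For the induction step, slice $A$ according to the last coordinate. Suppose that a pair not involving this coordinate is shattered by exactly $r\ge1$ slices, at heights $z_1<\cdots<z_r$. Then $A$ shatters that pair and its $r-1$ extensions by $h_m=z_1,\ldots,z_{r-1}$. All pairs obtained in this way are distinct, so the count for $A$ is at least the sum of the counts for its slices.

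If our set $A$ shatters $(\sigma,h)$, the choice $\tau=\{j:h_j<0\}$ shows that $\sum|h_j|\le2m$. For fixed $\sigma$, the disjoint cells $h+[0,\delta)^\sigma$ thus lie in an $\ell_1$ ball of radius $3m$. If $|\sigma|=l\le m/2$, their number is at most
$$\delta^{-l}(6m)^l/l!\le\delta^{-m/2}e^{6m}.$$
There are at most $2^m$ sets $\sigma$, and $2^me^{6m}\delta^{-m/2}<(2C_0\delta)^{-m}$ for a sufficiently small absolute constant $\delta$. So $A$ shatters a pair with $|\sigma|>m/2$.

For this pair, the maximum of any linear functional over the projection of $A$ is at least its maximum over $h+[0,\delta]^\sigma$. The cube therefore lies in the convex hull of the projection of $A$, and hence in the projection of $L$. ∎

*Proof of Theorem 2.* Let $\Lambda$ be a finite symmetric set of $N\ge1$ frequencies, and define $i$ by $2^{i-1}<N\le2^i$. The set $L=P_\Lambda\mathcal H$ is convex and shift-invariant. It is compact because $\mathcal H$ is weakly compact. Let $X$ be uniformly distributed on $L$, with respect to Lebesgue measure on its affine hull.

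Shifts are isometries that preserve $L$, so they preserve the law of $X$. Its covariance operator therefore commutes with shifts. Being real and self-adjoint, it is a Fourier multiplier with a real even symbol. In other words, *the Fourier coefficients of $X$ are uncorrelated*, with variances $v_j^2=v_{-j}^2$.

Let $v$ be the $\lceil N/2\rceil$th largest of the $v_j$, and put $T=\{j\in\Lambda:v_j\le v\}$. Then $T$ is symmetric and $|\Lambda\setminus T|<N/2$.

If $v>0$, apply Lemma 2 to $\lceil N/2\rceil$ coordinates of largest variance, whose joint law is log-concave. We obtain a cube of half-side $cv$ and dimension greater than $N/4>2^{i-3}$. Thus, in all cases,
$$v\le C\kappa_{k_i}. \tag{6}$$

Next, let $F$ be an $m$-dimensional subspace of the span of $\{\varphi_j,\ j\in T\}$ with $\operatorname{vol}_m(P_FL)>0$. Let $g$ be the density of $P_FX$. Its covariance is at most $v^2$ times the identity. Since the normal law maximizes entropy,
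$$\sup g\ge(2\pi ev^2)^{-m/2}.$$
The value $g(x)$ is proportional to the volume of the fibre of $L$ over $x$, and the fibres have dimension at most $N-m$. By convexity, $g\ge(1-u)^{N-m}g(x)$ on the set $(1-u)x+uP_FL$, for $x\in P_FL$ and $0<u\le1$. This is a classical argument of Rogers and Shephard. Taking $u=m/N$ and integrating gives
$$1\ge g(x)\,\{m/(eN)\}^m\operatorname{vol}_m(P_FL).$$
Hence $m\{\operatorname{vol}_m(P_FL)\}^{1/m}\le12Nv$, and by (6),
$$V(P_T\mathcal H)\le C2^i\kappa_{k_i}. \tag{7}$$

Give the frequencies in $T$ the label $i$, and repeat the construction with $\Lambda\setminus T$ until nothing is left. The labels strictly decrease. So the frequencies with label $i$ form a symmetric set of size at most $2^i$ that satisfies (7).

Now let $\Lambda$ increase to $\mathbb Z^d$. Along a diagonal subsequence, the label of each frequency is either eventually constant or tends to infinity. Let $T_i$ consist of the frequencies whose eventual label is $i$. Every finite subset of $T_i$ eventually lies in a set with label $i$. Therefore $|T_i|\le2^i$, and (7) holds for $T_i$.

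If the label of $j$ tends to infinity, the range of $\theta_j$ over $\mathcal H$ has length at most $C2^i\kappa_{k_i}$ for arbitrarily large $i$. Since $k\kappa_k\to0$, this range is a point. Finally, (4) follows from (7), Lemma 1 and the trivial bound $R_n(P_{T_i}\mathcal H)\le2^i/n$. ∎

*Proof of the upper bound in* (1). We may assume that the series converges. Monotonicity then gives $k\kappa_k^p\to0$, so Theorem 2 applies. Write $f=f^\circ+\sum_if_i$, where $f_i=P_{T_i}f$ and $f^\circ$ is common to the whole class. Put
$$\varepsilon_i^2=2^i/n,\qquad y_i=1\wedge\sqrt n\,\kappa_{k_i}.$$
Let $\tilde f_i$ be an estimate of $f_i$, with spectrum in $T_i$ and based on $\{Y_j,\ j\in T_i\}$, whose maximal risk is at most $2R_n(P_{T_i}\mathcal H)$. By (4), simultaneously for all $0<p<1$,
$$\mathrm E\|\tilde f_i-f_i\|_2^2\le C_p\,\varepsilon_i^2y_i^p. \tag{8}$$
The blockwise pseudo-estimate $\tilde f=f^\circ+\sum_i\tilde f_i$ thus has MISE at most $C_pn^{-1}\sum_i2^iy_i^p$. Since $\kappa_k$ is non-increasing, this is bounded by the right-hand side of (1). ∎

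## 4. From MISE to other losses

The next statement does not mention the Fourier basis, but its proof rests on Theorem 2. The reason is that the noise in a symmetric block of frequencies has the same variance at every point of the torus.

**Theorem 3.** *Let $1/2<\alpha<1$ and $1\le q<1/(1-\alpha)$. For every invariant convex class and every $n>0$,*
$$R_{n,q}\le C_{q,\alpha}\,\sup_{x\ge1}x^\alpha R_{nx}. \tag{9}$$
*When the right-hand side is finite, the bound is attained by a pseudo-estimate that depends on neither $q$ nor $\alpha$. If $R_n$ is $\alpha$-regular, then $R_{n,q}\asymp R_n$.*

**Corollary 2.** *Let $\mathcal H$ be an invariant convex class with $R_n\asymp n^{-2s/(2s+1)}(\log n)^b$, where $s>1/2$ and $b\in\mathbb R$. Then $R_{n,q}$ has the same order for every $1\le q<2s+1$. The same implication holds for upper bounds of this form.*

The corollary follows on taking $\alpha$ slightly below $2s/(2s+1)$.

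*Proof of Theorem 3.* Let $[z;y,\lambda]$ denote the point of the interval $[y-\lambda,y+\lambda]$ nearest to $z$. This is a limited translation rule in the sense of Efron and Morris (1971). For every real $\theta$,
$$\big|[z;y,\lambda]-\theta\big|\le\begin{cases}|z-\theta|\wedge2\lambda&\text{if }|y-\theta|\le\lambda,\\ 2|y-\theta|&\text{otherwise.}\end{cases} \tag{10}$$

Let $r=\sup_{x\ge1}x^\alpha R_{nx}$. We may assume that $0<r<\infty$. If $y=1\wedge\sqrt n\kappa_k$ is positive, the lower bound in (1) at sample size $n/y^2$ gives $cky^2/n\le ry^{2\alpha}$. Hence
$$1\wedge\sqrt n\,\kappa_k\le(Cnr/k)^{1/(2-2\alpha)}.$$
The exponent exceeds 1, so $k\kappa_k\to0$ and Theorem 2 applies. In the notation of (8),
$$y_i\le\big(1\wedge C\sqrt r/\varepsilon_i\big)^{1/(1-\alpha)}. \tag{11}$$

Let $W_i(t)=\sum_{j\in T_i}Y_j\varphi_j(t)$. Because $T_i$ is symmetric, $Z_i(t)=W_i(t)-f_i(t)$ is centred normal with variance $|T_i|/n\le\varepsilon_i^2$ for every $t$. Define
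$$\hat f_i(t)=[\tilde f_i(t);W_i(t),\lambda_i],\qquad\lambda_i^2=\varepsilon_i^2\{1+4\log(1/y_i)\}.$$
If $y_i=0$, then $f_i$ is known and we put $\hat f_i=f_i$.

Let $q\ge2$. By the Cauchy–Schwarz inequality and the normal tail bound,
$$\mathrm E\{|Z_i(t)|^qI(|Z_i(t)|>\lambda_i)\}\le C_q\,\varepsilon_i^q\exp\{-\lambda_i^2/(4\varepsilon_i^2)\}\le C_q\,\varepsilon_i^qy_i .$$
Therefore (10) yields, for every $0<p<1$,
$$\mathrm E\|\hat f_i-f_i\|_q^q\le(2\lambda_i)^{q-2}\,\mathrm E\|\tilde f_i-f_i\|_2^2+C_q\,\varepsilon_i^qy_i\le C_{p,q}\,\varepsilon_i^qy_i^p .$$
In the last step we used (8) with an exponent between $p$ and 1 to absorb the logarithm.

Choose $p$ with $q(1-\alpha)<p<1$, so that $\gamma=p/\{q(1-\alpha)\}>1$. For $\hat f=f^\circ+\sum_i\hat f_i$, Minkowski's inequality and (11) give
$$\big(\mathrm E\|\hat f-f\|_q^q\big)^{1/q}\le C_{q,\alpha}\sum_{i\ge0}\varepsilon_i\big(1\wedge C\sqrt r/\varepsilon_i\big)^\gamma\le C_{q,\alpha}\sqrt r,$$
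because the $\varepsilon_i$ grow geometrically. The same bound shows that the series defining $\hat f$ converges almost surely in $L_2$. This proves (9) for $q\ge2$, and the case $q<2$ follows from the case $q=2$.

Now suppose that $R_n$ is $\alpha$-regular. Since $R_{n,q}\ge R_{n,1}$, it remains to bound $R_{n,1}$ from below. Fix $2<Q<1/(1-\alpha)$. For large $n$ we have $\mathrm E\|\hat f-f\|_Q^Q\le(B'R_n)^{Q/2}$ uniformly on $\mathcal H$, with $B'$ independent of $n$.

Given an arbitrary estimate $\check f$, put $\bar f(t)=[\check f(t);\hat f(t),\lambda]$. By (10),
$$|\bar f-f|^2\le2\lambda|\check f-f|+4\lambda^{2-Q}|\hat f-f|^Q .$$
Consequently
$$R_n\le2\lambda\sup_{f\in\mathcal H}\mathrm E\|\check f-f\|_1+4\lambda^{2-Q}(B'R_n)^{Q/2}.$$
Take $\lambda=M\sqrt{R_n}$, with $M$ fixed and so large that the last term is at most $R_n/2$. Then $R_{n,1}\ge R_n/(4M)^2$. ∎

## 5. Data-driven estimation

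The estimates above depend on the class. For the family of all invariant convex classes this cannot be avoided. Not knowing the class can reduce the effective smoothness from $s$ to $s-1/2$. Under a mild condition, simple Fourier shrinkage loses no more than this, apart from a logarithm.

**Theorem 4.** *Let $s>1/2$, and let $\mathcal H$ be an invariant convex class with $R_n=O(n^{-2s/(2s+1)})$.*

(a) *A linear Fourier projection estimate, with frequencies depending on $\mathcal H$ and $n$, has maximal MISE $O(n^{-(2s-1)/(2s)})$.*

(b) *Suppose also that $\mathcal H$ is bounded in an $L_2$-Sobolev space of some order $\tau>0$. Then the data-driven estimate with coefficients*
$$\hat\theta_j=[0;Y_j,\lambda_j],\qquad\lambda_j^2=4(d+1)n^{-1}\log(2+|j|),$$
*has maximal MISE $O\{(n^{-1}\log n)^{(2s-1)/(2s)}\}$.*

(c) *Let $d=1$. For every sequence of estimates $\hat f_n$ there are a class satisfying all these assumptions, with $R_n\asymp n^{-2s/(2s+1)}$, and a member $f$ of it such that*
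$$\limsup_{n\to\infty}\ n^{(2s-1)/(2s)}\,\mathrm E\|\hat f_n-f\|_2^2>0 .$$

The loss of $1/2$ in (a) agrees with known comparisons between the Kolmogorov widths and entropy numbers of convex sets; see, for instance, Li and Siegel (2024). The estimate in (b) is soft thresholding (Donoho and Johnstone 1994).

*Proof.* (a) The lower bound in (1) gives $\kappa_k=O(k^{-s-1/2})$, so Theorem 2 applies. The class contains a constant function, namely the average of the shifts of any member. Put $\Lambda_l=\{0\}\cup T_0\cup\cdots\cup T_l$. The diameter bound in (4) gives
$$\sup_{f\in\mathcal H}\sum_{j\notin\Lambda_l}\theta_j^2=O(2^{-l(2s-1)}). \tag{12}$$
The estimate $\sum_{j\in\Lambda_l}Y_j\varphi_j$ has integrated variance $O(2^l/n)$. Take $2^l\asymp n^{1/(2s)}$.

(b) By (10),
$$\mathrm E(\hat\theta_j-\theta_j)^2\le(\theta_j^2\wedge4\lambda_j^2)+Cn^{-1}(2+|j|)^{-d-1}.$$
The last terms sum to $O(1/n)$, and so do the $\theta_j^2$ with $|j|>n^{1/(2\tau)}$. For the remaining frequencies $\lambda_j^2=O(n^{-1}\log n)$. By (12), the MISE is $O(2^ln^{-1}\log n+2^{-l(2s-1)})$. Take $2^l\asymp(n/\log n)^{1/(2s)}$.

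(c) Let $\mathcal B$ be the unit ball of the periodic Besov space $B^s_{1,\infty}$, with a Littlewood–Paley norm. It is an invariant convex class, it is bounded in the Sobolev spaces of order $\tau<s-1/2$, and $R_n(\mathcal B)\asymp n^{-2s/(2s+1)}$ (Donoho and Johnstone 1998). Let the positive indices correspond to cosines. Then $\mathcal B$ contains the Bernoulli kernel $g=a\sum_{j\ge1}j^{-s}\varphi_j$ for some $a>0$.

For a sequence of signs $\omega=(\omega_j)_{j\ge1}$, let $U_\omega$ fix $\varphi_0$ and multiply $\varphi_j$ and $\varphi_{-j}$ by $\omega_j$. This operator is unitary, commutes with shifts and preserves Sobolev norms. So $U_\omega\mathcal B$ satisfies all the assumptions and has the same minimax MISE as $\mathcal B$.

Let $\hat\theta_j$ now denote the coefficients of $\hat f_n$. Put $J=\lceil n^{1/(2s)}\rceil$ and
$$z_n(\omega)=J^{-1}\sum_{j=J}^{2J-1}\mathrm P_{U_\omega g}(\omega_j\hat\theta_j\le0)\in[0,1].$$
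The MISE at $U_\omega g$ is at least $a^2(2J)^{-2s}Jz_n(\omega)$.

Let the signs be independent and uniform. The Bayes error in guessing $\omega_j$ is $\Phi(-a\sqrt nj^{-s})$, where $\Phi$ is the standard normal distribution function. For $j\ge J$ this is at least $\Phi(-a)$, so $\mathrm Ez_n\ge\Phi(-a)$. By the reverse Fatou lemma along integer $n$, $\limsup z_n(\omega)>0$ for some $\omega$. ∎

## 6. Role of the assumptions

*The rate $n^{-1/2}$.* Let $\mathcal H$ consist of the real functions whose complex Fourier coefficients have absolute sum at most 1. This invariant convex class lies between the sets $\{\sum|\theta_j|\le2^{-1/2}\}$ and $\{\sum|\theta_j|\le1\}$. Hence $\kappa_k\asymp1/k$ and $D_n/n\asymp n^{-1/2}$. But the class contains $\varphi_j/\sqrt2$ for every $j$, so Fano's inequality gives $R_n\ge c$ for all $n$. Thus Corollary 1 fails for $\alpha=1/2$, and (1) fails for every $p>1$. We do not know whether (1) holds for $p=1$.

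*The exponent $2s+1$.* The ball $\mathcal B$ of Section 5 contains $2^i$ disjointly supported smooth bumps of width $2^{-i}$ and height $c_s2^{-i(s-1)}$. Choose $2^{i(2s-1)}$ to be of the order of a large multiple of $n/\log n$. Fano's inequality then gives the familiar bound
$$R_{n,2s+1}(\mathcal B)\ge c_s(n^{-1}\log n)^{2s/(2s+1)}$$
for large $n$. So Corollary 2 fails at $q=2s+1$.

*Shift invariance.* Let $g_1,g_2,\ldots$ be orthonormal functions with disjoint spectra, such that every Fourier coefficient of $g_l$ is at most $2^{-l}$ in absolute value. The convex class $\{\sum_la_lg_l:|a_l|\le l^{-s-1/2}\}$ has $R_n\asymp n^{-2s/(2s+1)}$. A cube can use at most one coefficient of each $g_l$, so $\kappa_k\le2^{-k}$ and $D_n=O(\log n)$.

*Convexity.* The functions of norm at most 1 whose spectrum lies in a single pair $\{j,-j\}$ form a shift-invariant class with $\kappa_3=0$. Again $R_n\ge c$ for all $n$.

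## 7. Conclusion

For closed, bounded, convex and shift-invariant classes whose minimax MISE decays regularly and polynomially faster than $n^{-1/2}$, the first two steps of the minimax paradigm can be carried out entirely in the Fourier basis. A cube of Fourier coefficients gives the lower bound, and separate nonlinear estimation on blocks of frequencies attains it. The same blocks transfer a rate $n^{-2s/(2s+1)}$, $s>1/2$, to all $L_q$ losses with $1\le q<2s+1$. The results concern rates in the periodic white noise model. They give neither sharp constants nor a fast algorithm for finding the blocks.
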